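\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\tto{\rightrightarrows}
\def\Hat{\widehat}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\oz{\bar{z}}
\def\gph{\mbox{\rm gph}\,}
\def\epi{\mbox{\rm epi}\,}
\def\lip{\mbox{\rm lip}\,}
\def\h{\hfill\square}
\def\dn{\downarrow}
\def\O{\Omega}
\def\ph{\varphi}
\def\G{\mathcal{G}}
\def\T{\mathcal{T}}
\def\TG{\mathcal{T}^F_{\mathcal{G}}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf LIPSCHITZ CRITERIA FOR MINIMAL TIME FUNCTIONS AND SET-VALUED MAPPINGS BEYOND ASPLUND SPACES}
\end{center}
\begin{center}
Claude\\
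Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract.} Nam and Lafferriere characterized the Lipschitz continuity of minimal time functions with moving targets in finite dimensions by a coderivative condition that contains the Mordukhovich criterion for the Aubin property. We determine exactly how far this characterization extends. For a dynamic $F$ in a Banach space $Y$ and a Banach space $X$ of parameters, its infinite-dimensional form holds for all closed-graph targets if and only if $X$ is Asplund and $F$ has a dual dentability property, which we call co-Asplund. We also determine exactly when normal compactness can be omitted and when normals give the exact Lipschitz bound. In particular, the Mordukhovich criterion for mappings from $X$ to $Y$ is valid if and only if $X$ is Asplund, whatever the Banach space $Y$.\\[1ex]
{\bf Key words.} Aubin property, coderivative, minimal time function, Asplund space, weak$^*$ dentability, exact Lipschitz bound\\[1ex]
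{\bf AMS subject classifications.} 49J53, 49J52, 46B22, 90C31}

\section{Introduction and Preliminaries}

One of the main uses of generalized differentiation is to detect Lipschitz behavior from normal vectors. In finite dimensions this can always be done. In a general Banach space, however, a closed set may have too few normals, and the standard remedy is to assume that all spaces involved are \emph{Asplund}, which means that their separable subspaces have separable duals; see \cite{mor}. This paper identifies the assumption that is really needed.\vspace*{0.05in}

Let $\O$ be a subset of a Banach space $Z$. For $z\in\O$ and $\eta\geq0$, the set of \emph{$\eta$-normals} to $\O$ at $z$ is
\begin{equation*}
\Hat N_\eta(z;\O):=\Big\{z^*\in Z^*\;\Big|\;\limsup_{u\xrightarrow{\O}z}\frac{\la z^*,u-z\ra}{\|u-z\|}\leq\eta\Big\}.
\end{equation*}
The $0$-normals are the \emph{Fr\'echet normals}. As in \cite{mor}, the \emph{limiting normal cone} $N(\oz;\O)$ consists of the weak$^*$ limits of sequences satisfying
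\begin{equation}\label{seq}
z_k^*\in\Hat N_{\eta_k}(z_k;\O),\qquad z_k\xrightarrow{\O}\oz,\qquad \eta_k\to0.
\end{equation}
The set $\O$ is \emph{sequentially normally compact} (SNC) at $\oz$ if every weak$^*$ null sequence (\ref{seq}) is norm null.

Let $\G:X\tto Y$ be a mapping between Banach spaces, and take $\O=\gph\G$ and $\oz=(\ox,\oy)\in\O$. The \emph{coderivative} of $\G$ is
$$D^*\G(\ox,\oy)(v):=\{u\in X^*\;|\;(u,-v)\in N(\oz;\O)\}.$$
The value at zero of the \emph{mixed coderivative}, $D^*_M\G(\ox,\oy)(0)$, is the set of weak$^*$ limits of $(x_k^*)$ over the sequences $z_k^*=(x_k^*,y_k^*)$ in (\ref{seq}) with $\|y_k^*\|\to0$. The mapping is \emph{partially SNC} (PSNC) at $(\ox,\oy)$ if each such sequence that is weak$^*$ null is norm null. It has the \emph{Aubin property} around $(\ox,\oy)$ if, for some $\ell\geq 0$ and some neighborhood $W$ of $\oy$, one has $\G(x)\cap W\subseteq\G(u)+\ell\|x-u\|\B_Y$ for all $x,u$ near $\ox$.

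A \emph{dynamic} is a nonempty closed bounded convex set. The \emph{minimal time function} with dynamic $F\subseteq Y$ and moving target $\G$ is
\begin{equation*}
\TG(x,y):=\inf\{t\geq0\;|\;(y+tF)\cap\G(x)\neq\emptyset\}.
\end{equation*}
For $F=\B_Y$ it equals $d(y;\G(x))$. By a theorem of Rockafellar \cite{r85}, valid in all Banach spaces \cite[Theorem 1.41]{mor}, the latter function is Lipschitz continuous around $(\ox,\oy)\in\gph\G$ if and only if $\G$ has the Aubin property there.

Nam and Lafferriere \cite[Theorem 2.5]{NL} used this fact to show that Mordukhovich's finite-dimensional criteria for functions and for mappings (see \cite{m93,mor}) are equivalent. They then proved the following theorem, in which $F^-:=\{v\;|\;\la v,f\ra\leq0\mbox{ for all }f\in F\}$. The coderivative criterion for the Aubin property is the case where $F$ is the unit ball.

\begin{Theorem}\label{NLthm}{\rm(\cite[Theorem 3.4]{NL})} Let $\G:\R^m\tto\R^n$ have closed graph and let $(\ox,\oy)\in\gph\G$. The condition
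\begin{equation}\label{im}
[u\in D^*\G(\ox,\oy)(v),\ v\in F^-]\Rightarrow[u=0,\ v=0]
\end{equation}
is sufficient for the Lipschitz continuity of $\TG$ around $(\ox,\oy)$, and it is necessary when $0\in F$.
\end{Theorem}

For the unit ball, the standard infinite-dimensional result reads as follows.

\begin{Theorem}\label{Mthm}{\rm(\cite[Theorem 4.10]{mor})} Let both $X$ and $Y$ be Asplund. A closed-graph mapping $\G:X\tto Y$ has the Aubin property around $(\ox,\oy)\in\gph\G$ if and only if it is PSNC at this point and $D^*_M\G(\ox,\oy)(0)=\{0\}$.
\end{Theorem}

The closest results we know outside this setting are due to Gfrerer \cite{g11,g13}. His conditions for metric regularity and subregularity use $\eta$-normals and apply when either both spaces are Asplund or the range space, which corresponds to our $X$, has a Fr\'echet smooth norm. See also \cite[Chapter 27]{CV} for a treatment based on smooth norms. Fabian and Mordukhovich \cite{FM} showed by means of rough norms that several principles of variational analysis characterize Asplund spaces; see \cite{WTY} for recent results of this kind. Conditions such as (\ref{im}) are known in control theory as Petrov conditions \cite{V,WZ}. Minimal time functions with constant dynamics in infinite dimensions are studied in \cite{MN,NZ}.\vspace*{0.05in}

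We will see that what matters is the position of $F$ in $Y$. For a subspace $E$ of $Z$, let $\|a\|_E$ be the norm of the restriction of $a\in Z^*$ to $E$. Call $A\subseteq\B_{Z^*}$ \emph{$\ve$-separable} if for every closed separable subspace $E$ there is a sequence $(a_n)$ in $\B_{Z^*}$ such that each $a\in A$ satisfies $\|a-a_n\|_E\leq\ve$ for some $n$. Related notions appear in \cite{FMZ}. By the Hahn--Banach theorem, $Z$ is Asplund if and only if $\B_{Z^*}$ is $\ve$-separable for every $\ve>0$.

\begin{Definition}{\rm For a dynamic $F\subseteq Y$ and $\delta>0$, put
\begin{equation*}
p_F(y^*):=\max\Big\{0,\,\sup_{f\in F}\la -y^*,f\ra\Big\},\qquad P_\delta(F):=\{y^*\in\B_{Y^*}\;|\;p_F(y^*)\leq\delta\}.
\end{equation*}
We say that $F$ is \emph{co-Asplund} if for every $\ve>0$ there is $\delta>0$ such that $P_\delta(F)$ is $\ve$-separable.}
\end{Definition}

Our main result, Theorem \ref{main}, concerns the common generalization of Theorems \ref{NLthm} and \ref{Mthm} to arbitrary $X$, $Y$ and $F$. It says that this generalization is true if and only if $X$ is Asplund and $F$ is co-Asplund. It also lists all the triples $(X,Y,F)$, $F\neq\{0\}$, for which no normal compactness is needed, and all the triples for which normals give the exact Lipschitz bound. One consequence is that the assumption on $Y$ in Theorem \ref{Mthm} can be deleted, with no smooth norm on $X$, while the assumption on $X$ cannot be weakened. Section 2 treats fixed targets and contains the main arguments. Section 3 deals with moving targets and gives examples.\vspace*{0.05in}

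All spaces are real Banach spaces. We write $\B_Z$ for the closed unit ball, $\B(z;r)$ for a closed ball, and $\sigma_A(z):=\sup_{a\in A}\la a,z\ra$ for the support function of $A\subseteq Z^*$. Products carry the sum norm, so their duals carry the maximum norm. The \emph{exact Lipschitz bound} $\lip\psi(\oz)$ is the infimum of the Lipschitz constants of $\psi$ on neighborhoods of $\oz$. We use the conventions $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$.

\section{Lipschitz Properties via Approximate Normals}

In this section $K\subseteq Z$ is a dynamic with $0\in K\subseteq M\B_Z$, where $M>0$, and $\O\subseteq Z$ is nonempty and closed. We write
\begin{equation*}
\T(z):=\inf\{t\geq0\;|\;(z+tK)\cap\O\neq\emptyset\},\qquad p:=p_K,\qquad P_\delta:=P_\delta(K).
\end{equation*}
The function $p$ is sublinear, $M$-Lipschitz and weak$^*$ lower semicontinuous, so $P_\delta$ is convex and weak$^*$ compact. Since $tK+sK=(t+s)K$ for $t,s\geq0$, we have
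\begin{equation}\label{dp}
\T(z)\leq t+\T(z+tk)\quad\mbox{for all }z\in Z,\ t\geq0,\ k\in K.
\end{equation}

A \emph{slice} of $S\subseteq Z^*$ is a nonempty set of the form $\{a\in S\;|\;\la a,z\ra>c\}$ with $z\in Z$ and $c\in\R$. We call a set \emph{$\ve$-dentable} if each of its nonempty subsets has a slice of norm diameter at most $\ve$. We begin with a fixed-$\ve$ form of a known fact; the argument is Namioka's \cite{Nk}.

\begin{Proposition}\label{dent} Every weak$^*$ compact $\ve$-dentable set $A\subseteq\B_{Z^*}$ is $\ve$-separable.
\end{Proposition}
{\bf Proof.} Let $E$ be a closed separable subspace and $\pi:Z^*\to E^*$ the restriction map. In the weak$^*$ topology, $\pi(A)$ is compact and metrizable. Call a subset of $\pi(A)$ small if it is a countable union of sets of norm diameter at most $\ve$. It suffices to show that $\pi(A)$ is small.

The union $W$ of all small relatively open sets is small by the Lindel\"of property. Suppose that $H:=\pi(A)\setminus W$ is nonempty. By Zorn's lemma there is a minimal weak$^*$ compact set $H'\subseteq A$ with $\pi(H')=H$. Let $S$ be a slice of $H'$ of diameter at most $\ve$. The set $V:=H\setminus\pi(H'\setminus S)$ is nonempty by minimality, and it lies in $\pi(S)$. Hence $W\cup V$ is small. It is also relatively open, because $\pi(H'\setminus S)$ is compact. This contradicts the definition of $W$. $\h$\vspace*{0.05in}

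The next proposition is our main tool. It produces normals lying in a prescribed set, with no assumption on the space. The proof adapts the separable reduction of Fabian and Zhivkov \cite{FZ,F} and the classical construction of locally uniformly rotund dual norms \cite{DGZ}. For other uses of differentiability up to a fixed error, see \cite{FLW}.

\begin{Proposition}\label{vp} Let $A\subseteq\B_{Z^*}$ be convex, weak$^*$ compact and $\ve$-separable, with $0\in A$. Given $w\in Z$, $z_0\in\O$, $\gamma>0$ and $\eta>2\ve$, there exist $z\in\O$ and $z^*\in A\cap\Hat N_\eta(z;\O)$ such that
\begin{equation*}
\sigma_A(w-z)\leq\sigma_A(w-z_0)+\gamma\quad\mbox{and}\quad\la z^*,w-z\ra\geq\sigma_A(w-z)-\gamma.
\end{equation*}
\end{Proposition}
{\bf Proof.} After a translation we may assume that $w=0$.

\emph{Step 1: choice of a separable subspace.} For $z\in Z$ and a nonempty finite set $Q\subseteq\O$, put
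\begin{equation*}
m(z,Q):=\min_{a\in A}\max\Big\{\sigma_A(-z)+\la a,z\ra-\gamma,\ \max_{u\in Q}\big(\la a,u-z\ra-\eta\|u-z\|\big)\Big\}.
\end{equation*}
Each function $m(\cdot,Q)$ is Lipschitz with constant $\ell:=2+\eta$. Starting from $\{z_0\}$ and adding countably many finite sets at each of countably many stages, we obtain a countable set $C\subseteq\O$ that contains $z_0$ and has the following property:
\begin{itemize}
\item[$(*)$] If $z\in C$, if $r,s>0$ are rational, and if $m(z,Q)>s$ for some $Q\subseteq\O\cap\B(z;r)$, then $m(z,Q')>s$ for some $Q'\subseteq C\cap\B(z;r)$.
\end{itemize}
Let $\O_0\subseteq\O$ be the closure of $C$, let $E$ be its closed linear span, and let $(a_n)_{n\geq1}$ be a sequence given for $E$ by the $\ve$-separability of $A$.

\emph{Step 2: a normal to $\O_0$.} Define
\begin{equation*}
\chi(a):=\frac\gamma4\sum_{n\geq1}2^{-n}\|a-a_n\|_E^2,\qquad\ph(u):=\max_{a\in A}\big(\la a,-u\ra-\chi(a)\big).
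\end{equation*}
On $A$, the function $\chi$ is weak$^*$ lower semicontinuous with values in $[0,\gamma]$. Thus the maximum is attained at some $b_u\in A$, the function $\ph$ is $1$-Lipschitz, and
$$-\gamma\leq\sigma_A(-u)-\gamma\leq\ph(u)\leq\sigma_A(-u).$$
Put $\mu:=(\eta-2\ve)/2$. Ekeland's variational principle gives $z\in\O_0$ with $\ph(z)\leq\ph(z_0)$ and $\ph(z)\leq\ph(u)+\mu\|u-z\|$ for all $u\in\O_0$. With $b:=b_z$, it follows that
\begin{equation}\label{v1}
\sigma_A(-z)\leq\sigma_A(-z_0)+\gamma,\qquad\la b,-z\ra\geq\ph(z)\geq\sigma_A(-z)-\gamma.
\end{equation}
Moreover, $\ph(z)\geq\la b_u,-z\ra-\chi(b_u)=\ph(u)+\la b_u,u-z\ra$, and so
\begin{equation}\label{v2}
\la b_u,u-z\ra\leq\mu\|u-z\|\quad\mbox{for all }u\in\O_0.
\end{equation}
Comparing each of the maximizers $b$ and $b_u$ with their midpoint and adding the two inequalities, we get
\begin{equation*}
\chi(b)+\chi(b_u)-2\chi\Big(\frac{b+b_u}2\Big)\leq\frac12\la b-b_u,u-z\ra\leq\|u-z\|.
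\end{equation*}
By the triangle inequality, the left-hand side is at least
$$\frac\gamma8\sum_{n\geq1}2^{-n}\big(\|b-a_n\|_E-\|b_u-a_n\|_E\big)^2.$$
Hence $\|b_u-a_n\|_E\to\|b-a_n\|_E$ as $u\to z$, for each $n$. Choosing $n$ with $\|b-a_n\|_E\leq\ve$, we find a rational $r>0$ such that $\|b_u-b\|_E\leq2\ve+\mu$ for $u\in\B(z;3r)$. Together with (\ref{v2}), this yields
\begin{equation}\label{v3}
\la b,u-z\ra\leq\eta\|u-z\|\quad\mbox{for all }u\in\O_0\cap\B(z;3r).
\end{equation}

\emph{Step 3: a normal to $\O$.} We claim that $m(z,Q)\leq0$ for every nonempty finite $Q\subseteq\O\cap\B(z;r)$. Otherwise $m(z,Q)>2s$ for some such $Q$ and some rational $s>0$. Take $z'\in C$ with $\|z'-z\|<\min\{r,s/\ell\}$. Then $Q\subseteq\B(z';2r)$ and $m(z',Q)>s$. By $(*)$, there is $Q'\subseteq C\cap\B(z';2r)$ with $m(z',Q')>s$. Thus $Q'\subseteq\O_0\cap\B(z;3r)$ and $m(z,Q')>0$, contrary to (\ref{v1}) and (\ref{v3}).

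By the claim and the weak$^*$ compactness of $A$, a single $z^*\in A$ satisfies $\la z^*,-z\ra\geq\sigma_A(-z)-\gamma$ and $\la z^*,u-z\ra\leq\eta\|u-z\|$ for all $u\in\O\cap\B(z;r)$. In view of (\ref{v1}), the pair $(z,z^*)$ is as required. $\h$\vspace*{0.05in}

Applied to $A=P_\delta$, this gives an estimate of the minimal time.

\begin{Proposition}\label{eb} Let $P_\delta$ be $\ve$-separable, and let $\eta>2\ve$, $0<\theta<1$, $w\in Z$ and $\tau>d(w;\O)/\delta$. Suppose that
\begin{equation}\label{small}
\|z^*\|<\theta\quad\mbox{for all }z^*\in P_\delta\cap\Hat N_\eta(z;\O)
\end{equation}
whenever $z\in\O\cap\B(w;(\delta+M)\tau)$. Then $\T(w)\leq\tau$.
\end{Proposition}
{\bf Proof.} The support function $\sigma$ of $P_\delta$ is given by
\begin{equation}\label{sf}
\sigma(u)=\inf\{\|u+tk\|+\delta t\;|\;t\geq0,\ k\in K\}.
\end{equation}
Indeed, the right-hand side is a continuous sublinear function of $u$ whose linear minorants are exactly the elements of $P_\delta$. In particular, $\sigma(u)\leq\|u\|\leq(1+M/\delta)\sigma(u)$.

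We first show that the distance $\rho$ between the sets $w+\tau K$ and $\O$ is zero. Suppose that $\rho>0$. Choose $z_0\in\O$ and $0<\gamma\leq(1-\theta)\rho$ with $\|w-z_0\|+\gamma<\delta\tau$, and take $z,z^*$ from Proposition \ref{vp}. Then $\sigma(w-z)<\delta\tau$, so $\|w-z\|\leq(\delta+M)\tau$. For small $\beta>0$, formula (\ref{sf}) gives $t\geq0$ and $k\in K$ with
$$\|w+tk-z\|+\delta t<\sigma(w-z)+\beta<\delta\tau.$$
Here $t<\tau$, and hence $\|w+tk-z\|\geq\rho$. Since $z^*\in P_\delta$,
\begin{align*}
\sigma(w-z)-\gamma\leq\la z^*,w-z\ra&\leq\|z^*\|\,\|w+tk-z\|+\delta t\\
&\leq\sigma(w-z)+\beta-(1-\|z^*\|)\rho.
\end{align*}
Letting $\beta\dn0$, we obtain $\|z^*\|\geq\theta$, which contradicts (\ref{small}). Thus $\rho=0$.

Now write $\tau=\sum_{j\geq0}\tau_j$ with all $\tau_j>0$ and $\tau_0>d(w;\O)/\delta$, and put $w_0:=w$. Suppose that $w_j\in w+(\sum_{i<j}\tau_i)K$ satisfies $d(w_j;\O)<\delta\tau_j$. Then $\B(w_j;(\delta+M)\tau_j)\subseteq\B(w;(\delta+M)\tau)$, so the previous paragraph applies to $(w_j,\tau_j)$. It gives $w_{j+1}\in w_j+\tau_jK$ with $d(w_{j+1};\O)<\delta\tau_{j+1}$. The sequence $(w_j)$ is Cauchy, and its limit lies in $(w+\tau K)\cap\O$. $\h$\vspace*{0.05in}

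For $\oz$ with $\T(\oz)<\infty$, put $R:=\oz+\T(\oz)K$, so that $R=\{\oz\}$ when $\oz\in\O$. Define
\begin{equation}\label{al}
\begin{split}
\alpha_\eta(\oz)&:=\inf\big\{p(z^*)\;\big|\;z\in\O,\ d(z;R)<\eta,\ z^*\in\Hat N_\eta(z;\O),\ \|z^*\|=1\big\},\\
\alpha(\oz)&:=\sup_{\eta>0}\alpha_\eta(\oz)=\lim_{\eta\dn0}\alpha_\eta(\oz).
\end{split}
\end{equation}

\begin{Proposition}\label{lipest} Let $\T(\oz)<\infty$.\\[1ex]
{\rm(i)} If $K$ is co-Asplund and $\alpha(\oz)>0$, then $\T$ is Lipschitz continuous around $\oz$.\\
{\rm(ii)} If $Z$ is Asplund, then $\lip\T(\oz)\leq1/\alpha(\oz)$.\\
{\rm(iii)} If $\oz\in\O$, then $\lip\T(\oz)\geq1/\alpha(\oz)$ for any $Z$ and $K$.
\end{Proposition}
{\bf Proof.} Suppose that $r,\delta>0$ and $\theta\in(0,1)$ satisfy
\begin{equation}\label{par}
\alpha_r(\oz)>\delta/\theta\quad\mbox{and}\quad P_\delta\mbox{ is }(\theta r/3)\mbox{-separable}.
\end{equation}
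We show that $\lip\T(\oz)\leq1/\delta$. Put $\eta:=\theta r$. Condition (\ref{small}) holds at each $z\in\O$ with $d(z;R)<r$, since normalizing an element that violates it would give $\alpha_r(\oz)\leq\delta/\theta$.

Let $\kappa:=1+M/\delta$ and $0<s<r/(5\kappa)$. Take $u,u'\in\B(\oz;s)$ with $\T(u)\leq\T(\oz)+s/\delta$. Consider any $0\leq t<\T(\oz)+2s/\delta$ and $k\in K$ with $u+tk\in\O$, and any $\tau$ with $\|u'-u\|/\delta<\tau<3s/\delta$. The point $w:=u'+tk$ satisfies $d(w;\O)<\delta\tau$ and $d(w;R)\leq2\kappa s$, while $(\delta+M)\tau<3\kappa s$. Proposition \ref{eb} gives $\T(w)\leq\tau$, and so $\T(u')\leq t+\tau$ by (\ref{dp}). Taking infima over $t$ and $\tau$, we obtain
$$\T(u')\leq\T(u)+\|u'-u\|/\delta.$$
The case $u=\oz$ shows that $\T\leq\T(\oz)+s/\delta$ on $\B(\oz;s)$. Hence the inequality holds for all $u,u'$ in this ball.

For (i), choose $r$ with $\alpha_r(\oz)>0$ and $\theta=1/2$. Then (\ref{par}) holds for small $\delta$. For (ii), the second condition in (\ref{par}) is automatic, and the first can be met for any $0<\delta<\alpha(\oz)$.

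To prove (iii), let $\lip\T(\oz)<\ell<\infty$. Take $z\in\O$ near $\oz$, $z^*\in\Hat N_\eta(z;\O)$, $\eta'>\eta$ and a unit vector $e\in Z$. For small $s>0$ we have $\T(z+se)<\ell s$, so $z+s(e+\ell k_s)\in\O$ for some $k_s\in K$. Hence $\la z^*,e+\ell k_s\ra\leq\eta'(1+\ell M)$ when $s$ is small enough. It follows that
$$\|z^*\|\leq\ell p(z^*)+\eta(1+\ell M),$$
and therefore $\alpha(\oz)\geq1/\ell$. $\h$\vspace*{0.05in}

We now construct targets whose normals do not detect the failure of Lipschitz continuity. It is classical that sets without small slices have rough support functions \cite[Section I.5]{DGZ}, and roughness is used to rule out normals in \cite{FM}. Here the rough functions must also be adapted to the dynamic.

\begin{Proposition}\label{holes} Let $\beta\in(0,1)$, and for $j\geq1$ let $\ve_j\in(0,1]$ and $S_j\subseteq\B_{Z^*}$. Suppose that $S_j$ contains an element of norm greater than $\beta$, that all its slices have diameter greater than $\ve_j$, and that $\delta_j:=\sup_{S_j}p\to0$. Then there exist a closed set $\O$ with $0$ on its boundary and a constant $c$ such that:\\[1ex]
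{\rm(i)} For each $z\in\O$ there is $j$ with $\Hat N_\eta(z;\O)\subseteq(c\eta/\ve_j)\B_{Z^*}$ for all $\eta\geq0$.\\
{\rm(ii)} $\T$ is not Lipschitz continuous around $0$.
\end{Proposition}
{\bf Proof.} Put $L:=1+2/\beta$ and
$$g_j(v):=\sigma_{S_j}(-v),\qquad q_j(v):=g_j(v)+\max\{2\|v\|,(2/\beta)g_j(v)\}.$$
The function $q_j$ is sublinear and $L$-Lipschitz, and $q_j\geq\|\cdot\|$. Given $v\in Z$ and $t>0$, choose $a,b$ in the slice $\{a\in S_j\;|\;\la a,-v\ra>g_j(v)-\ve_jt/4\}$ and $u\in Z$ with $\|u\|=t$ and $\la b-a,u\ra>\ve_jt$. Then
$$g_j(v+u)+g_j(v-u)\geq\la a,-v-u\ra+\la b,-v+u\ra\geq2g_j(v)+\ve_jt/2.$$
Since $q_j-g_j$ is convex, for every $v$ there are arbitrarily small $u\neq0$ with
\begin{equation}\label{rough}
q_j(v+u)+q_j(v-u)-2q_j(v)\geq\ve_j\|u\|/2.
\end{equation}
Choose $w_j\in Z$ with $\|w_j\|=2^{-j}$, put $r_j:=4^{-j-1}$, and define
$$\O:=Z\setminus\bigcup_{j\geq1}\big(w_j+r_j\{v\;|\;q_j(v)<1\}\big).$$
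The $j$th removed set is open and lies in $\B(w_j;r_j)$. These balls are disjoint, do not contain $0$, and accumulate only at $0$. Thus $\O$ is closed and $0$ is one of its boundary points.

Let us prove (i) with $c:=(1+L)(1+4L)$. At interior points of $\O$, every $\eta$-normal has norm at most $\eta$. The same is true at $0$, since $\O$ contains the spheres about $0$ of radii $3\cdot2^{-j-2}$. Near any other point, $\O$ coincides with a translated dilation of some set $\{q_j\geq1\}$. So it remains to consider $z^*\in\Hat N_\eta(v;\{q_j\geq1\})$ with $q_j(v)=1$. Note that $\|v\|\leq1$.

Put $\lambda:=-\la z^*,v\ra$ and $\Delta(u):=q_j(v+u)-1$, and fix $\eta'>\eta$. Testing $z^*$ at the points $(v+u)/q_j(v+u)$ and multiplying by $q_j(v+u)$, we get for all small $u$
\begin{equation}\label{test}
\la z^*,u\ra+\lambda\Delta(u)\leq\eta'\|u-\Delta(u)v\|\leq\eta'(1+L)\|u\|.
\end{equation}
Adding (\ref{test}) for $u$ and $-u$ and using (\ref{rough}) gives $\lambda\leq4\eta'(1+L)/\ve_j$. Testing at $(1+t)v$ with $t\dn0$ gives $-\lambda\leq\eta$. Now (\ref{test}) implies $\|z^*\|\leq\eta'(1+L)+L|\lambda|\leq c\eta'/\ve_j$, and (i) follows by letting $\eta'\dn\eta$.

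To prove (ii), suppose that $\T$ is $\ell$-Lipschitz around $0$, where $\ell>0$. Choose $v_j$ with $g_j(v_j)>\beta\|v_j\|$ and $q_j(v_j)=1$. Then $q_j=Lg_j$ near $v_j$, and $w_j+r_jv_j\in\O$. For large $j$ and small $s>0$ we therefore have $\T(w_j+(1-s)r_jv_j)<2\ell sr_j$. Hence there is $k\in K$ with
$$1\leq q_j\big((1-s)v_j+2\ell sk\big)=Lg_j\big((1-s)v_j+2\ell sk\big)\leq1-s+2\ell sL\delta_j.$$
This gives $2\ell L\delta_j\geq1$ for all large $j$, a contradiction. $\h$\vspace*{0.05in}

Let $\oz\in\O$. Call a sequence (\ref{seq}) \emph{critical} if $p(z_k^*)\to0$. Denote by $N_K(\oz;\O)$ the set of weak$^*$ limits of critical sequences, and say that $\O$ is \emph{$K$-SNC} at $\oz$ if every weak$^*$ null critical sequence is norm null. Lower semicontinuity of $p$ gives
\begin{equation}\label{NK}
N_K(\oz;\O)\subseteq\{z^*\in N(\oz;\O)\;|\;p(z^*)=0\}.
\end{equation}
Equality holds when $K$ is norm compact, because weak$^*$ convergent sequences converge uniformly on compact sets. By normalization, the following three conditions are equivalent: $\alpha(\oz)>0$; no critical sequence consists of unit vectors; all critical sequences are norm null.

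\begin{Theorem}\label{E} The following properties of $K$ are equivalent:\\[1ex]
{\rm(i)} $K$ is co-Asplund.\\
{\rm(ii)} For every $\ve>0$ there is $\delta>0$ such that $P_\delta$ is $\ve$-dentable.\\
{\rm(iii)} For every closed set $\O$ and $\oz\in\O$, the function $\T$ is Lipschitz continuous around $\oz$ if and only if $\alpha(\oz)>0$.\\
{\rm(iv)} For every closed set $\O$ and $\oz\in\O$, the function $\T$ is Lipschitz continuous around $\oz$ if and only if $N_K(\oz;\O)=\{0\}$ and $\O$ is $K$-SNC at $\oz$.\\[1ex]
If they fail, then there exist a closed set $\O$ with $0$ on its boundary and a constant $c'$ such that $\T$ is not Lipschitz continuous around $0$ and
\begin{equation}\label{inv}
\Hat N_\eta(z;\O)\subseteq c'\eta\B_{Z^*}\quad\mbox{for all }z\in\O,\ \eta\geq0.
\end{equation}
\end{Theorem}
{\bf Proof.} Propositions \ref{dent} and \ref{lipest} give (ii)$\Rightarrow$(i)$\Rightarrow$(iii).

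If (ii) fails, then for some $\ve\in(0,1]$ there are nonempty sets $S_j\subseteq P_{1/j}$ all of whose slices have diameter greater than $\ve$. Proposition \ref{holes} applies with $\ve_j=\ve$ and $\beta=\ve/2$, and it gives a set as in the last assertion. By (\ref{inv}), every sequence (\ref{seq}) for this set is norm null. Thus both (iii) and (iv) fail.

It remains to derive (iv) from (ii) and (iii). If $\alpha(\oz)>0$, then all critical sequences are norm null, so $N_K(\oz;\O)=\{0\}$ and $\O$ is $K$-SNC at $\oz$. Suppose that $\alpha(\oz)=0$, and take a critical sequence $(z_k^*)$ of unit vectors. It suffices to find a weak$^*$ convergent subsequence, since a nonzero limit belongs to $N_K(\oz;\O)$ and a zero limit violates the $K$-SNC property.

The set $H$ of weak$^*$ cluster points of $(z_k^*)$ is nonempty and lies in every $P_\delta$. Given $\ve>0$, (ii) provides a slice $S=\{a\in H\;|\;\la a,u\ra>t\}$ of diameter at most $\ve$. Pick $a\in S$ and $t<t'<\la a,u\ra$. The terms with $\la z_k^*,u\ra>t'$ form a subsequence whose cluster points all lie in $S$. Repeat this with $\ve=1,1/2,1/3,\ldots$ on successive subsequences. The diagonal subsequence has exactly one cluster point, so it converges in the weak$^*$ compact set $\B_{Z^*}$. $\h$\vspace*{0.05in}

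Every set is $K$-SNC if the dynamic satisfies
\begin{equation}\label{J}
\big[z_k^*\xrightarrow{w^*}0,\ p_K(z_k^*)\to0\big]\Rightarrow\|z_k^*\|\to0.
\end{equation}
The last result of this section shows that otherwise normal compactness cannot be left out.

\begin{Proposition}\label{snc} If $K\neq\{0\}$ and {\rm(\ref{J})} fails, then there is a closed set $\O\ni0$ such that $N_K(0;\O)=\{0\}$ and $\T$ is not Lipschitz continuous around $0$.
\end{Proposition}
{\bf Proof.} Take a weak$^*$ null sequence of unit vectors $z_k^*$ with $p(z_k^*)\to0$. Choose $e\in-K$ and $e^*\in Z^*$ with $\la e^*,e\ra=1$, so that $p(e^*)\geq1$. Replacing $z_k^*$ by $z_k^*-\la z_k^*,e\ra e^*$ for large $k$ and normalizing, we may assume that $\la z_k^*,e\ra=0$. Choose a bounded sequence $(v_k)$ with $\la z_k^*,v_k\ra=-1$. Adding bounded multiples of $e$, we also arrange that $\la e^*,v_k\ra=1$. Put $b:=\sup_k\|v_k\|\geq1$, $t_k:=(4b)^{-k}$, and $\O:=\bigcup_{k\geq0}H_k$, where
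$$H_0:=\{z\;|\;\la e^*,z\ra\leq0\},\qquad H_k:=\{z\;|\;\la e^*,z\ra\leq2t_k,\ \la z_k^*,z\ra\leq-t_k\}\quad(k\geq1).$$
The set $\O$ is closed, since a limit of points taken from sets $H_k$ with $k\to\infty$ belongs to $H_0$.

Consider the point $t_kv_k\in H_k$, whose norm is at most $bt_k$. For $1\leq i<k$, all points of $H_i$ have norm at least $t_i\geq4bt_k$. For $i=0$ and $i>k$, we have $\la e^*,\cdot\ra\leq t_k/2$ on $H_i$. Hence, near $t_kv_k$, the set $\O$ coincides with the half-space $\{z\;|\;\la z_k^*,z\ra\leq-t_k\}$. It follows that $z_k^*\in\Hat N_0(t_kv_k;\O)$ and $\alpha(0)=0$. By Proposition \ref{lipest}(iii), $\T$ is not Lipschitz continuous around $0$.

Now let $u_i^*\in\Hat N_{\eta_i}(u_i;\O)$ converge weak$^*$ to $u^*$, where $u_i\to0$ and $\eta_i\to0$. If $u_i\in H_k$, then $u_i^*$ is an $\eta_i$-normal to the convex polyhedron $H_k$, so $u_i$ minimizes $\eta_i\|\cdot-u_i\|-\la u_i^*,\cdot\ra$ on $H_k$. The convex sum rule and the Farkas lemma give
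$$u_i^*\in\lambda_ie^*+\mu_iz^*_{k(i)}+\eta_i\B_{Z^*}\quad\mbox{with }\lambda_i,\mu_i\geq0.$$
Here $u_i\in H_{k(i)}$, except that we take $\mu_i=0$ and $k(i)=i$ when $u_i\in H_0$. Since $u_i\to0$, we have $k(i)\to\infty$. Evaluation at $e$ shows that $\lambda_i$ converges to some $\lambda\geq0$. Then $(\mu_i)$ is bounded, and $u^*=\lambda e^*$. As $p(\lambda e^*)\geq\lambda$, inclusion (\ref{NK}) gives $N_K(0;\O)=\{0\}$. $\h$

\section{Minimal Time Functions with Moving Targets}

Let $F\subseteq Y$ be a dynamic, not necessarily containing the origin, and let $\G:X\tto Y$ have closed graph. Put
\begin{equation}\label{red}
Z:=X\times Y,\qquad K:=\{0\}\times\bigcup_{0\leq t\leq1}tF,\qquad\O:=\gph\G.
\end{equation}
Then $K$ is a dynamic containing $0$; it is closed because $F$ is closed and bounded. Directly from the definitions,
$$\T=\TG,\qquad p_K(x^*,y^*)=p_F(y^*),\qquad P_\delta(K)=\B_{X^*}\times P_\delta(F).$$
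The critical sequences at $(\ox,\oy)\in\gph\G$ are thus the sequences $(x_k^*,y_k^*)$ in (\ref{seq}) with $p_F(y_k^*)\to0$. We write $N^F_\G(\ox,\oy)$ for the set of their weak$^*$ limits, and call $\G$ \emph{$F$-SNC} at $(\ox,\oy)$ if those that are weak$^*$ null are norm null. The number $\alpha(\ox,\oy)$ is defined by (\ref{al}).

These notions contain the ones in Theorems \ref{NLthm} and \ref{Mthm}. If $F$ is compact, then equality in (\ref{NK}) shows that $N^F_\G(\ox,\oy)=\{0\}$ is exactly condition (\ref{im}). If $0\in\mbox{\rm int}\,F$, then $N^F_\G(\ox,\oy)=D_M^*\G(\ox,\oy)(0)\times\{0\}$ and $F$-SNC means PSNC.

\begin{Theorem}\label{main} Let $X$ and $Y$ be Banach spaces and let $F\subseteq Y$ be a nonempty closed bounded convex set. Call a statement valid if it holds for every closed-graph mapping $\G:X\tto Y$ and every $(\ox,\oy)\in\gph\G$.\\[1ex]
{\rm(i)} The criterion
$$\TG\mbox{ is Lipschitz around }(\ox,\oy)\iff N^F_\G(\ox,\oy)=\{0\}\mbox{ and }\G\mbox{ is $F$-SNC at }(\ox,\oy)$$
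is valid if and only if $X$ is Asplund and $F$ is co-Asplund.\\[1ex]
{\rm(ii)} For $F\neq\{0\}$, the criterion
$$\TG\mbox{ is Lipschitz around }(\ox,\oy)\iff N^F_\G(\ox,\oy)=\{0\}$$
is valid if and only if $\dim X<\infty$, $F$ is co-Asplund, and every weak$^*$ null sequence $(y_k^*)$ in $Y^*$ with $p_F(y_k^*)\to0$ is norm null.\\[1ex]
{\rm(iii)} The formula $\lip\TG(\ox,\oy)=1/\alpha(\ox,\oy)$ is valid if and only if both $X$ and $Y$ are Asplund.
\end{Theorem}
{\bf Proof.} We use (\ref{red}), noting that every closed subset of $Z$ is a graph. Each separable subspace of $Z$ lies in a product $E_1\times E_2$ of closed separable subspaces, and $\|(x^*,y^*)\|_{E_1\times E_2}=\max\{\|x^*\|_{E_1},\|y^*\|_{E_2}\}$. Hence $\B_{X^*}\times P_\delta(F)$ is $\ve$-separable if and only if both factors are. It follows that $K$ is co-Asplund if and only if $X$ is Asplund and $F$ is co-Asplund. Likewise, $Z$ is Asplund if and only if $X$ and $Y$ are. Assertion (i) now follows from Theorem \ref{E}.

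If $K$ is co-Asplund and satisfies (\ref{J}), then the criterion in (ii) is valid by (i). If $K$ is not co-Asplund, it fails for the set in (\ref{inv}). If (\ref{J}) does not hold, it fails by Proposition \ref{snc}. Now (\ref{J}) holds if and only if the sequential condition on $F$ in (ii) is satisfied and every weak$^*$ null sequence in $X^*$ is norm null. The Josefson--Nissenzweig theorem \cite[Chapter XII]{D} states that the latter happens exactly when $\dim X<\infty$. This proves (ii).

If $Z$ is Asplund, the formula in (iii) follows from Proposition \ref{lipest}. Otherwise the dynamic $\{0\}$ is not co-Asplund in $Z$, and Theorem \ref{E} applied to it gives a closed set $\O$ that satisfies (\ref{inv}) and has $0$ on its boundary. For this target and the dynamic $K$, we have $\alpha(0)=\infty$. On the other hand, $\T\geq d(\cdot;\O)/M$ and $\T=0$ on $\O$, so $\lip\T(0)\geq1/M>0$. $\h$\vspace*{0.05in}

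Our first corollary extends \cite[Theorem 2.5]{NL} and Theorem \ref{Mthm}. When $X$ has a Fr\'echet smooth norm, the sufficient condition in (ii) is essentially a pointbased form of Gfrerer's \cite{g13}. As usual,
$$\partial^\infty\psi(\ox):=\{x^*\;|\;(x^*,0)\in N((\ox,\psi(\ox));\epi\psi)\}.$$

\begin{Corollary}\label{aubin} For any Banach spaces $X$ and $Y\neq\{0\}$, the following are equivalent:\\[1ex]
{\rm(i)} $X$ is Asplund.\\
{\rm(ii)} A closed-graph mapping $\G:X\tto Y$ has the Aubin property around $(\ox,\oy)\in\gph\G$ if and only if it is PSNC at this point and $D^*_M\G(\ox,\oy)(0)=\{0\}$.\\
{\rm(iii)} A lower semicontinuous function $\psi:X\to(-\infty,\infty]$ finite at $\ox$ is Lipschitz continuous around $\ox$ if and only if $\epi\psi$ is SNC at $(\ox,\psi(\ox))$ and $\partial^\infty\psi(\ox)=\{0\}$.\\[1ex]
Statement {\rm(ii)} holds with the PSNC condition omitted if and only if $\dim X<\infty$.
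\end{Corollary}
{\bf Proof.} For $F=\B_Y$ we have $p_F=\|\cdot\|$ and $P_\delta(F)\subseteq\delta\B_{Y^*}$. Thus $F$ is co-Asplund and satisfies the sequential condition in Theorem \ref{main}(ii). The equivalence of (i) and (ii) and the last assertion follow from Theorem \ref{main} and Rockafellar's theorem quoted in Section 1.

Under (i), we may apply (ii) with $Y=\R$ to $\G(x):=\{r\in\R\;|\;r\geq\psi(x)\}$. The Aubin property of this mapping around $(\ox,\psi(\ox))$ is equivalent to the Lipschitz continuity of $\psi$ around $\ox$, so (iii) follows. If $X$ is not Asplund, apply Theorem \ref{E} with $Z=X$ and $K=\{0\}$. The indicator function of the set in (\ref{inv}) then violates (iii) at $0$. $\h$\vspace*{0.05in}

In Asplund spaces one may take $\eta_k=0$ in (\ref{seq}); see \cite{mor}. This is no longer possible in Corollary \ref{aubin}, even for $X=\R$.

\begin{Proposition} Let $X\neq\{0\}$ and suppose that $Y$ is not Asplund. Then there is a closed-graph mapping $\G:X\tto Y$ that fails the Aubin property around $(0,0)\in\gph\G$, although its graph has no nonzero Fr\'echet normal at any point.
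\end{Proposition}
{\bf Proof.} Use (\ref{red}) with $F=\B_Y$. By Proposition \ref{dent}, there are $\ve\in(0,1]$ and a nonempty set $S\subseteq\B_{Y^*}$ all of whose slices have diameter greater than $\ve$. Fix a unit vector $x^*\in X^*$. Apply Proposition \ref{holes} with $S_j:=\{x^*\}\times j^{-1}S$, $\ve_j:=\ve/j$ and $\beta:=1/2$, and take $\eta=0$. $\h$\vspace*{0.05in}

A dynamic is co-Asplund whenever $Y$ is Asplund or $0\in\mbox{\rm int}\,F$. There are many other cases.

\begin{Example}{\rm (a) The unit ball $F$ of a closed subspace $Y_0$ is co-Asplund in $Y$ if and only if $Y/Y_0$ is Asplund, which explains the name. Indeed, let $A$ be the unit ball of $Y_0^\perp=(Y/Y_0)^*$. Since $p_F(y^*)=d(y^*;Y_0^\perp)$, we have $A\subseteq P_\delta(F)\subseteq A+2\delta\B_{Y^*}$. By Proposition \ref{dent} and Theorem \ref{E}, $F$ is co-Asplund if and only if $A$ is $\ve$-dentable for all $\ve>0$. By Theorem \ref{E} for the dynamic $\{0\}$ in $Y/Y_0$, this means that $Y/Y_0$ is Asplund.

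(b) Let $F=\B(e;1)$ with $\|e\|=1$, so that $0$ is a boundary point of $F$ and $p_F(y^*)=\|y^*\|-\la y^*,e\ra$. Suppose that the norm is Fr\'echet differentiable at $e$, with derivative $e^*$. By \v Smulyan's lemma \cite[Theorem I.1.4]{DGZ}, for each $\ve>0$ there is $\zeta>0$ such that every unit functional $y^*$ with $\la y^*,e\ra\geq1-\zeta$ satisfies $\|y^*-e^*\|\leq\ve$. Hence $P_{\ve\zeta}(F)\subseteq[0,1]e^*+\ve\B_{Y^*}$, and $F$ is co-Asplund. This applies to $Y=\ell_\infty$ and $e=(1,0,0,\ldots)$.

(c) Let $Y=\ell_1$, $e=(2^{-n})_{n\geq1}$ and $F=\B(e;1)$. As in (b), $F$ has interior points and $F^-$ is a single ray. However, for large $n$ the set $P_\delta(F)$ contains all sequences of signs that begin with $n$ ones. There are uncountably many of them, at mutual distance $2$. Thus $F$ is not co-Asplund, and the criterion in Theorem \ref{main}(i) fails.}
\end{Example}

Finally, we return to finite dimensions. Part (i) below adds the exact bound to Theorem \ref{NLthm}. The assumption $0\in F$ disappears simply because of (\ref{red}).

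\begin{Corollary}\label{fd} Let $\G:\R^m\tto\R^n$ have closed graph, and let $\bar t:=\TG(\ox,\oy)<\infty$.\\[1ex]
{\rm(i)} If $\oy\in\G(\ox)$, then {\rm(\ref{im})} is necessary and sufficient for the Lipschitz continuity of $\TG$ around $(\ox,\oy)$, and
$$\lip\TG(\ox,\oy)=\sup\Big\{\max\{\|u\|,\|v\|\}\;\Big|\;u\in D^*\G(\ox,\oy)(v),\ \max_{f\in F}\la v,f\ra\leq1\Big\}.$$
{\rm(ii)} In general, $\TG$ is Lipschitz continuous around $(\ox,\oy)$ if {\rm(\ref{im})} holds at $(\ox,y)$ for every $y\in(\oy+\bar tF)\cap\G(\ox)$.
\end{Corollary}
{\bf Proof.} The set $R$ in (\ref{al}) is compact, and the minimality of $\bar t$ gives $R\cap\O=\{\ox\}\times((\oy+\bar tF)\cap\G(\ox))$. By the compactness of $R$ and of the dual unit sphere,
$$\alpha(\ox,\oy)=\inf\{p_K(z^*)\;|\;z\in R\cap\O,\ z^*\in N(z;\O),\ \|z^*\|=1\},$$
and the infimum is attained when finite. Since $p_K(u,-v)=\max\{0,\max_{f\in F}\la v,f\ra\}$, both assertions follow from Proposition \ref{lipest} and positive homogeneity. $\h$\vspace*{0.05in}

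Theorem 3.7 in the arXiv version of \cite{NL} states Corollary \ref{fd}(ii), for $\oy\notin\G(\ox)$, with the orthogonal complement $F^\perp$ in place of $F^-$. That weaker hypothesis is not sufficient.

\begin{Example}{\rm Let $F=[0,1]^2$, let $\G(x)=\{(0,0)\}$ for all $x\in\R$, and take $\ox=0$ and $\oy=(-1,0)$. Then $\TG(\ox,\oy)=1$, $F^\perp=\{0\}$ and $D^*\G(\ox,(0,0))(0)=\{0\}$. However, $\TG(\ox,(-1,s))=\infty$ for every $s>0$.}
\end{Example}

\end{document}
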